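# No More Hiding: Verifiable Gradient Inversion of ReLU Networks under Gradient-Aligned Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable gradient inversion attacks let a malicious server certify the records it reconstructs in federated learning. Their certificates presume that the client returns its true gradient. We assume only that the reply has cosine at least $\gamma>0$ with the full-batch gradient. The defense may otherwise be unknown, stateful and designed against the attack.

We work in exact arithmetic, with $B$ distinct $H$-bit inputs on a known grid and the squared or logistic loss. The model is a fully connected ReLU network with $P$ parameters and at least four equally wide hidden layers, no narrower than the input. A deterministic attack recovers and certifies every record. For large tables in a much larger domain it takes $O(BH/(1+\gamma^2P))$ rounds, and a simple defense shows that this is optimal for every $\gamma\le1/2$.

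We then require only that the cosine average $\gamma$ over the whole attack, so that the client chooses when to lie. For the squared loss and width at least $6B+6$, the features can still be certified for every $\gamma>0$, and the full table can be narrowed to fewer than $2/\gamma$ candidates. Certifying targets with three or more possible values has a sharp threshold at $\gamma=1/3$.

## 1 Introduction

In Federated Learning (FL), clients train a shared model by exchanging updates instead of data (McMahan et al., 2017). Gradient Inversion Attacks (GIAs) turn these updates back into records (Zhu et al., 2019). They are especially effective when the server chooses the model maliciously (Fowl et al., 2022; Boenisch et al., 2023).

A wrong tabular record looks much like a correct one, so the attacker needs evidence of success. The VGIA attack of Diana et al. (2026) provides it. VGIA cuts the input space into slices with parallel hyperplanes and tests algebraically whether a slice holds a single record. Its authors leave privacy-enhancing mechanisms as an open direction.

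Such mechanisms affect verification as well as accuracy. A client can discard the coordinates that the attacker needs, or mix in the gradient of invented records. At $\gamma=0.1$, it freely controls 99% of the squared norm of its reply.

We treat all defenses that keep the reply positively aligned with the gradient, which is the classical condition for a descent method to make progress. In the setting of Section 3, our contributions are:

- **One attack against all aligned defenses.** It recovers and certifies all features and targets without knowing how the defense works (Theorem 4.5).
- **The optimal number of rounds.** For $\gamma\le1/2$ and large tables in a much larger domain, $\Theta(BH/(1+\gamma^2P))$ rounds are necessary and sufficient (Theorem 5.1).
- **A gap between guessing and verifying.** For wide regression networks and alignment only on average, a short list of candidate tables is always obtainable. Certified features are too. Certified targets require an average cosine above $1/3$ (Theorem 5.2).

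## 2 Background and Related Work

In FedSGD, a client with table $\mathcal D=\{(\mathbf x_j,y_j)\}_{j=1}^B$ receives a model $\theta$ and computes

$$\mathbf g(\theta,\mathcal D)=\frac1B\sum_{j=1}^B\nabla_\theta\,\ell(f_\theta(\mathbf x_j),y_j).$$

**Analytical attacks.** Fowl et al. (2022) isolate records between parallel hyperplanes, and Diana et al. (2025; 2026) place the hyperplanes adaptively. We keep this geometric search. Making selected contributions dominate the gradient appears in Wen et al. (2022) and Feng and Tramèr (2024). Using two layers of width $N$ to address order $N^2$ thresholds is an idea from memorization constructions (Huang, 2003).

**Attacks on defenses.** Balunović et al. (2022), Yue et al. (2023) and Kalikman et al. (2026) attack particular defenses empirically. Dinur and Nissim (2003) gave the classical mechanism-independent attack, which recovers most secret bits of known individuals from counts with small additive error. Here the individuals are unknown, and a reply carries no reliable magnitude.

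**Search with lies.** The threshold of one third of lies for yes/no questions goes back to Berlekamp (1964). See also Spencer and Winkler (1992) and, for comparison questions, Dhagat et al. (1992). Theorem 5.2(c) uses a real-valued version of that result, which we prove. Our contribution there is to determine which questions gradients can ask, and hence when the threshold applies.

**Limitation on verifiability.** TabLeak (Vero et al., 2023) gives a heuristic confidence score. The checks in SPEAR (Dimitrov et al., 2024), VGIA, and the peeling attacks of Shariati and Alambardar Meybodi (2026) and Shrikanth et al. (2026) use identities satisfied by true gradients. They give no guarantee for replies chosen to mislead.

## 3 Threat model

**Data.** The inputs are distinct elements of $\{0,1/q,\dots,1\}^d$. Put $U=(q+1)^d$ and $H=\log_2U$. The server knows $B$, $d$ and $q$, and has no auxiliary data.

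The loss is either the squared loss with $y\in\{0,1/q,\dots,1\}$, or the logistic loss with $y\in\{0,1\}$. In both cases $\partial\ell/\partial f=\phi(f)-y$, where $\phi$ is the identity or the sigmoid.

**Model.** The network is fully connected, with biases and a scalar output. It has $L\ge4$ hidden ReLU layers of width $N\ge\max(d,18)$, and hence $P=\Theta(LN^2)$ parameters. As in VGIA, the server chooses the parameters but not the architecture. Arithmetic is exact and weights are unrestricted.

**Defense.** In round $t$ the true gradient is $\mathbf g_t$, and the client returns any vector $\mathbf v_t$. The client knows the attack, the model and the history. Its *alignment* is

$$a_t=\frac{\langle\mathbf v_t,\mathbf g_t\rangle}{\|\mathbf v_t\|\,\|\mathbf g_t\|}.$$

We set $a_t=1$ if $\mathbf g_t=0$, and $a_t=0$ if $\mathbf v_t=0\ne\mathbf g_t$. For $\gamma\in(0,1]$ and $\Delta\ge0$, the replies are **$(\gamma,\Delta)$-aligned** if any $k$ consecutive alignments sum to at least $\gamma k-\Delta$, for every $k$. The server knows $\gamma$ and $\Delta$. The following defenses satisfy this with $\Delta=0$.

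| Defense | Guaranteed $\gamma$ |
|---|---|
| Clipping or normalizing the batch gradient | $1$ |
| Top-$k$ sparsification | $\sqrt{k/P}$ |
| Sign quantization | $1/\sqrt P$ |
| Any perturbation of norm at most $\rho\lVert\mathbf g\rVert$, with $\rho<1$ | $\sqrt{1-\rho^2}$ |

The slack $\Delta$ allows silence, lies and randomization. Suppose that $\mathbb E[a_t\mid\text{past}]\ge2\gamma$. By the Azuma–Hoeffding inequality, a window of length $k$ violates the condition with probability at most $e^{-(\gamma k+\Delta)^2/2k}\le e^{-2\gamma\Delta}$. Over $T$ rounds, $\Delta=\gamma^{-1}\ln(T/\alpha)$ therefore works with probability at least $1-\alpha$.

An attack **certifies** its output if that output is correct for every table and every reply sequence satisfying the stated alignment condition.

## 4 Our attack

The server cannot trust any particular coordinate of a reply. It therefore builds a model whose gradient is, up to scale, the difference between its current guess and a vector of private statistics. Aligned replies then move the guess toward those statistics. The proofs are in Appendix A.

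### 4.1 Preliminaries

**Keys.** The affine map $u(\mathbf x)=1+q\sum_{k=1}^d(q+1)^{k-1}x_k$ is a bijection from the grid to $[U]=\{1,\dots,U\}$. Write $u_j=u(\mathbf x_j)$. An interval of keys is a slice between two parallel hyperplanes.

**Realizable statistics.** Call a vector-valued function $G$ of the table *realizable* if, for every $\varepsilon>0$, the server can choose $\theta$ and $\nu>0$ such that

$$\|\nu\,\mathbf g(\theta,\mathcal D)-G(\mathcal D)\|\le\varepsilon\quad\text{for all tables }\mathcal D.$$

Here $G$ occupies known coordinates and is padded with zeros. The zeros matter, since otherwise the client could earn its alignment on irrelevant coordinates. There are finitely many tables, so limits of realizable statistics on fixed coordinates are realizable. So are positive multiples.

Set

$$m=\lfloor(N-6)/3\rfloor,\qquad J=\lfloor L/4\rfloor,\qquad n=Jm^2=\Theta(P).$$

A *block* consists of a partition of $[U]$ into at most $m+2$ intervals and the following functions on $[U]$:

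- functions $h_1,\dots,h_m\ge0$ that are affine on each interval;
- nowhere-zero functions $p_1,\dots,p_{2m}$ that are affine on each interval;
- functions $\xi_i=\sum_kV_{ik}\mathbb 1_{p_k>0}$ for $i\le m$, with arbitrary real $V_{ik}$.

Since $m+2\le2m$, the $\xi_i$ can in particular be any functions that are constant on each interval.

**Proposition 4.1.** *Take at most $J$ blocks and a function $z$ that is affine on each interval of the first. The vector that collects, over all blocks, the numbers*

$$G_{ic}=\sum_{j=1}^B\big(\phi(z(u_j))-y_j\big)\,\xi_i(u_j)\,h_c(u_j)\tag{1}$$

*is realizable.*

### 4.2 Attack method

**Reading integers through the defense.** Put $\tau=(1+\gamma\Delta)/\gamma^2$.

**Proposition 4.2.** *Let $\mathbf s(\mathcal D)$ be an integer vector of norm at most $R_0$, where $R_0\ge2$ is known. Suppose that $\mathbf e-\mathbf s$ is realizable for every $\mathbf e$ in a known closed convex set containing $0$ and all possible values of $\mathbf s$.*

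*Then $O(\tau\log R_0)$ rounds of $(\gamma,\Delta)$-aligned replies determine $\mathbf s$. If $\mathbf s$ is a scalar and $\Delta=0$, then $O(\log R_0)$ rounds suffice, whatever $\gamma$ is.*

The procedure is normalized descent with shrinking steps (compare Goffin, 1977). It acts as a feedback code in the spirit of Schalkwijk and Kailath (1966). Its cost depends on the dimension only through $R_0$.

**Weights.** For the squared loss, the server makes one pass with $z=2$ and defines $\omega_j=q(2-y_j)$. For the logistic loss, it makes two passes. Letting $z\to+\infty$ gives $\omega_j=1-y_j$, and letting $z\to-\infty$ gives $\omega_j=y_j$.

Absorbing a constant factor into $\xi_i$, we may replace the first factor in (1) by $\omega_j\in\{0,\dots,2q\}$. Each record has positive weight in exactly one pass. The pass and the weight determine its target.

**Measuring slices.** Define

$$F_0(t)=\sum_{u_j\le t}\omega_j,\qquad F_1(t)=\sum_{u_j\le t}\omega_ju_j,\qquad\lambda=\log_2(BPq).$$

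**Proposition 4.3.** *Suppose that the replies are $(\gamma,\Delta)$-aligned. An initialization of $O(\tau(H+\lambda))$ rounds finds $F_0(U)$ and $F_1(U)$. Afterwards, at any $n$ thresholds, the server can evaluate $F_0$ in $O(\tau\lambda)$ rounds and $F_1$ in $O(\tau(H+\lambda))$ rounds.*

*If $\Delta=0$, the initialization and any single evaluation can each be done in $O(H)$ rounds.*

**Verifiable isolation.** Consider a slice $(l,r]$ of positive weight, with centroid

$$\bar u=\frac{F_1(r)-F_1(l)}{F_0(r)-F_0(l)}.$$

The part $(l,\lfloor\bar u\rfloor]$ always has positive weight. If the other part does too, the slice splits into two nonempty slices. Otherwise no weight lies above the centroid, so all of it lies at $\bar u$. In that case the server knows the key and the weight of a record, and hence its features and target.

**Checking candidates.** A server unsure of $\gamma$ can search with an optimistic value and check the result with a much smaller one.

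**Proposition 4.4.** *Suppose that $a_t\ge\gamma_0$ in every round, for any known $\gamma_0>0$. Then $O(B/N+\log(2qB))$ rounds decide whether a given table equals $\mathcal D$. The bound does not depend on $\gamma_0$.*

### 4.3 Final Algorithm

A slice of positive weight is *resolved* once it contains only one integer or passes the isolation test. Until then it is *active*. Slices of weight zero are discarded.

> **Algorithm 1 (one pass)**
>
> 1. Run the initialization and start from the slice $(0,U]$.
> 2. While active slices remain:
>    - *Light step.* If there are fewer than $\lfloor n/2\rfloor$, evaluate $F_0$ at their midpoints and bisect them all.
>    - *Heavy step.* Otherwise choose $\lfloor n/2\rfloor$ of them. Evaluate $F_1$ at their endpoints and then $F_0$ at their centroids. Split or resolve each one.
> 3. Output the records of the resolved slices.

**Theorem 4.5.** *In the setting of Section 3, against $(\gamma,\Delta)$-aligned replies, a deterministic attack recovers and certifies the whole table in*

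$$O\!\left(\frac{1+\gamma\Delta}{\gamma^2}\,H\left(\frac BP+\log(BPq)\right)\right)$$

*rounds. If $\Delta=0$, a variant does so in $O(BH)$ rounds for every $\gamma>0$.*

**Remark 4.6.** The attack does not depend on nearly vanishing gradients. Suppose that $a_t\ge\gamma$ is required only when $\|\mathbf g_t\|$ is at least $1/(8qB)$ times the largest per-record gradient norm. Then $O(BH\log(2qB))$ rounds still suffice. A successful defense must therefore sometimes give up alignment on gradients at least that large.

## 5 Limits of Defenses and of Verification

The proofs for this section are in Appendix B.

**The best aligned defense.** Consider the client that returns a uniformly random unit vector among those having alignment at least $\gamma$.

**Theorem 5.1.** *Let $\gamma\le1/2$ and $B\le\sqrt U/4$, and let the inputs be a uniformly random $B$-subset of the grid. Against this client, any $T$-round attack that outputs $B$ inputs gets at least half of them right with probability at most*

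$$e^{C(1+\gamma^2P)T}\,2^{-BH/4},$$

*where $C$ is an absolute constant.*

Combining the two theorems, for $\Delta=0$, $\gamma\le1/2$ and $P\log_2(BPq)\le B\le\sqrt U/4$, the optimal number of rounds is

$$\Theta\!\left(\frac{BH}{1+\gamma^2P}\right).$$

In this range, memory, decoys and knowledge of the attack improve on a random direction by at most a constant factor.

**Verifiability under average alignment.** Now fix the number of rounds $T$ in advance and require only

$$\frac1T\sum_{t=1}^Ta_t\ge\gamma.\tag{2}$$

The client can cooperate in harmless rounds and then sabotage an entire verification phase.

**Theorem 5.2.** *Consider the squared loss and replies satisfying (2). If $N\ge6B+6$, there are deterministic attacks that:*

*(a) certify all $B$ feature vectors, for any $\gamma>0$, with $T=O(BH/\gamma^2)$;*

*(b) output fewer than $2/\gamma$ tables, one of which is $\mathcal D$, for any $\gamma>0$, with $T=O(BH/\gamma^3)$;*

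*(c) certify the whole table, for any $\gamma>1/3$, with $T=O(BH/(\gamma-1/3)^2)$.*

*(d) Conversely, let $q\ge2$ and $\gamma\le1/3$, and let $T$ be any multiple of three. Take any architecture and any randomized attack that outputs one record $(\mathbf x,y)$. There are a table and a client for which, with probability at least $1/3$, (2) holds and that record is not in the table.*

Features and targets differ because the gradient is affine in the targets. Three equally spaced targets always give collinear gradients. Three different feature sets can be sent in directions that sum to zero.

## 6 Conclusion and Future Works

In our setting, keeping every reply aligned with the gradient can delay certified reconstruction but cannot prevent it. Under average alignment, a client can deny the server a certificate for its targets while still revealing a short list that contains them.

The results do not cover differential privacy or clients that reject every suspicious model, since neither stays aligned. Our models have very large weights and need high precision, so they are easy to recognize. We report no experiments. Open questions include the effect of restricting the server to natural-looking models, and the thresholds under (2) for networks much smaller than the table.

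## Impact Statement

These attacks are theoretical. They show that distorting a gradient, however heavily, is not evidence of privacy against a malicious server as long as the result stays aligned with it.

## A Proofs for Section 4

Throughout, $\mathbf o_t$ denotes $\mathbf v_t/\|\mathbf v_t\|$ restricted to the coordinates of the realized statistic $G$. We set $\mathbf o_t=0$ if $\mathbf v_t=0$. If $\|G\|>\varepsilon$, then $\mathbf g_t\ne0$, and the unit vectors along $\mathbf g_t$ and $G$ differ by at most $2\varepsilon/\|G\|$. Hence

$$\Big\langle\mathbf o_t,\frac{G}{\|G\|}\Big\rangle\ge a_t-\frac{2\varepsilon}{\|G\|}.\tag{3}$$

### A.1 Proof of Proposition 4.1

Fix a block. Its *ramps* are the functions $\mathrm{ReLU}(u-t)$, where $t$ is the first or last integer of one of its intervals. There are at most $2m+4$ of them. By linear interpolation, any function that is affine on each interval agrees on $[U]$ with a constant plus a linear combination of ramps.

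Reserve two neurons in every hidden layer. One carries $u$ and the other is an accumulator. Let $M$ be large, and give each block four consecutive layers:

1. The first computes the ramps.
2. The second copies the ramps and has $m$ *source* neurons with outputs $Mh_c(u)$. All weights leaving the sources are zero.
3. The third copies the ramps and has $m$ *probe* neurons with zero incoming weights and bias $1$. Call their outputs $\zeta_i$, so that $\zeta_i=1$.
4. The fourth has $2m$ *gates* with pre-activations $p_k(u)+M^2\sum_iV_{ik}(\zeta_i-1)$.

Each layer uses at most $3m+6\le N$ neurons.

The gate outputs are added, with weight $1/M$, to the next accumulator or to the network output. The value $z(u)$ is added to the accumulator in the second layer of the first block. A large constant keeps the accumulator positive, and the output bias removes it. All unused parameters are zero. Thus $f_\theta(\mathbf x)=z(u)+O(1/M)$, where $O(\cdot)$ refers to $M\to\infty$ with everything else fixed.

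Call the derivative of $f_\theta$ with respect to a pre-activation the *signal* of that neuron. Probe $i$ has signal exactly $M\xi_i(u)$. This signal does not propagate backward, because the incoming weights of the probe vanish. Sources have signal zero, so their large incoming weights transmit nothing backward either. Hence all signals except those of the probes are $O(1)$, for any convention for $\mathrm{ReLU}'(0)$. All activations except those of the sources are also $O(1)$.

The derivative with respect to a weight is a signal times an activation. For the weight from source $c$ to probe $i$ it equals $M^2\xi_i(u)h_c(u)$. For every other parameter it is $O(M)$. Therefore $(B/M^2)\,\mathbf g=G+O(1/M)$, uniformly over tables. ∎

### A.2 Proof of Proposition 4.2

Let $\Gamma=1/\gamma+\Delta$ and $\varepsilon=\gamma/64$. Start from $\mathbf e=0$ and $R=R_0$.

A *stage* begins with $\|\mathbf e-\mathbf s\|\le R$, where $R\ge1/2$. It lasts $\lceil18\Gamma/\gamma\rceil=O(\tau)$ rounds and uses the step $\eta=R/(8\Gamma)$. In each round, the server realizes $\mathbf e-\mathbf s$, moves to $\mathbf e-\eta\mathbf o_t$, and projects onto the convex set. Projection cannot increase the distance to $\mathbf s$.

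Let $d_t$ be that distance before round $t$. If $d_t\ge R/4$, then (3) gives

$$d_{t+1}\le d_t-\eta\Big(a_t-\frac\gamma4\Big)+\frac{\eta^2}{2d_t}\le d_t-\eta\Big(a_t-\frac\gamma2\Big).$$

Over $k$ consecutive such rounds, the distance thus changes by at most $\eta(\Delta-\gamma k/2)$. For a full stage this is at most $-8\eta\Gamma=-R$. So some iterate of the stage, possibly the last, has distance less than $R/4$.

After the last such iterate, one step adds at most $\eta$ to the distance, and all later steps together add at most $\eta\Delta$. The final distance is at most $R/4+\eta\Gamma<R/2$.

Each stage therefore halves $R$. Once $R<1/2$, rounding $\mathbf e$ gives $\mathbf s$.

For a scalar $s$ and $\Delta=0$, use half-integers $e$. By (3), $o_t\,\mathrm{sign}(e-s)\ge\gamma-4\varepsilon>0$. Each reply reveals the sign of $e-s$, and binary search applies. ∎

### A.3 Proof of Proposition 4.3

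All unused functions $h_c$ and $\xi_i$ are zero.

*Initialization.* Take $h_1=1$, $\xi_1=q$ and a constant $z$. Then (1) equals $qB\phi(z)-q\sum_jy_j$. Including limits, the first term can be any $e\in[0,qB]$. Proposition 4.2 yields $\sum_jy_j$, and hence $\Omega=F_0(U)$. If $\Omega=0$, the pass is over.

Otherwise, for any real $e$, split $[U]$ at $e/\Omega$. Take $h_1=|e/\Omega-u|$, and let $\xi_1$ be $1$ for $u\le e/\Omega$ and $-1$ elsewhere. The statistic is $\sum_j\omega_j(e/\Omega-u_j)=e-F_1(U)$, so Proposition 4.2 yields $F_1(U)$.

*One reading.* Fix $b\in\{0,1\}$. Suppose that a block is assigned at most $m$ consecutive intervals $I_c$, each with known mass

$$n_c=\sum_{u_j\in I_c}\omega_ju_j^b$$

and with $m$ integer thresholds $t_{ic}$, repetitions allowed. The rest of $[U]$ forms at most two further intervals. Intervals with $n_c=0$ need no measurement and are skipped.

Let $h_c=u^b\,\mathbb 1_{I_c}$. For $i\le m$, let $p_i=t_{ic}+1/2-u$ on each $I_c$ and $p_i=-1$ elsewhere. Let $p_{m+c}$ be $1$ on $I_c$ and $-1$ elsewhere. For any matrix $(e_{ic})$, put

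$$\xi_i=\sum_c\frac{e_{ic}}{n_c}\,\mathbb 1_{p_{m+c}>0}-\mathbb 1_{p_i>0}.$$

Then

$$G_{ic}=e_{ic}-\sum_{u_j\in I_c,\ u_j\le t_{ic}}\omega_ju_j^b.$$

Proposition 4.2, with $R_0=2qBU^b\sqrt n$, recovers these integer sums for all blocks at once.

*Arbitrary thresholds.* Sort the at most $Jm^2$ thresholds, and mark every $m$-th one and the last. A first reading evaluates $F_b$ at the marked thresholds, with every block using the single interval $[U]$. The marked thresholds delimit at most $Jm$ consecutive intervals of known mass, each containing at most $m$ thresholds. A second reading evaluates $F_b$ at all of them.

The initialization and single evaluations are scalar readings with $\log R_0=O(H)$, since $B,q\le U$. This gives the last claim. ∎

### A.4 Proof of Proposition 4.4

Find $\sum_jy_j$, and hence $\Omega$ for each pass, by scalar search in $O(\log(2qB))$ rounds. Reject if the candidate disagrees.

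In a pass with $\Omega>0$, let $\omega(u)$ be the true weight at key $u$. Divide the candidate records of that pass into groups of at most $\lfloor m/2\rfloor$. For a group with keys $\hat u_1,\hat u_2,\dots$, set

$$s=\sum_k(2q+1)^k\,\omega(\hat u_k).$$

The choice $h_1=1$ and $\xi_1=e/\Omega-\sum_k(2q+1)^k\mathbb 1_{u=\hat u_k}$ realizes $e-s$. Let $\hat s$ be the value predicted by the candidate. Two sign queries, at $e=\hat s\pm1/2$, decide whether $s=\hat s$.

By uniqueness of expansions in base $2q+1$, equality holds exactly when all records of the group are correct. Both tables have $B$ records, so they are equal exactly when all groups pass. ∎

### A.5 Proof of Theorem 4.5 and Remark 4.6

By Proposition 4.3, every measurement is exact. By induction, $F_0$ is known at all slice endpoints. Every record of positive weight stays in some slice, and every resolved slice gives a true record. It remains to count steps.

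A light step halves the maximum length of an active slice, up to rounding. There are therefore at most $\lceil H\rceil$ light steps, each costing $O(\tau\lambda)$ rounds.

The number of nonempty slices plus the number of resolved slices never decreases and is at most $2B$. A heavy step increases it by at least $\lfloor n/2\rfloor$, so there are $O(B/P)$ heavy steps. They occur only if $B\ge\lfloor n/2\rfloor$, and in that case $\lambda=O(H)$. Each then costs $O(\tau H)$ rounds. Adding the initialization, over at most two passes, gives the first bound.

For $\Delta=0$, use only centroid steps, one slice at a time. There are at most $2B$ of them, each costing $O(H)$ rounds.

For Remark 4.6, use only bisection and scalar readings of $q\sum_jy_j$ and $F_0$. This takes $O(BH)$ readings of $O(\log(2qB))$ rounds each. In every round the statistic has absolute value at least $1/2$, while each record contributes at most $2q$ in absolute value. The expansion in A.1 holds record by record. So, for small enough $\varepsilon$, the ratio of $\|\mathbf g_t\|$ to the largest per-record gradient norm exceeds $1/(8qB)$. ∎

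## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $p$ be the normalized measure of a spherical cap of cosine $\gamma$ in $\mathbb R^P$, and let $Z$ be a standard Gaussian vector. If $Z_1\ge2\gamma\sqrt P$ and $\sum_{i>1}Z_i^2\le2P$, then

$$\frac{Z_1^2}{\|Z\|^2}\ge\frac{4\gamma^2}{4\gamma^2+2}\ge\gamma^2.$$

These two events are independent, and the second has probability at least $1/2$. Hence $p\ge e^{-C(1+\gamma^2P)}$.

Given any history, the reply has density at most $1/p$ with respect to the uniform law on the sphere. The success probability is therefore at most $p^{-T}$ times its value under uniformly random replies. Under such replies the output is independent of the table, and it succeeds with probability at most

$$2^B(B/U)^{B/2}\le U^{-B/4}.\qquad∎$$

### B.2 Proof of Theorem 5.2(a)–(c)

In (a), the *hypotheses* are the $B$-subsets of $[U]$, represented by their indicator vectors $\mu$. In (b) and (c), they are the tables, represented by $\mu(u_j)=1+qy_j$ and $\mu=0$ elsewhere. Let $Q$ be their number, so that $\ln Q=O(BH)$. Order them lexicographically: $\mu>\mu'$ if $\mu$ is larger at the first key where they differ.

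A *pivot* hypothesis $\hat\mu$ divides $[U]$ into its $B$ keys and the gaps around them. Number these at most $2B+1$ *zones* from left to right. Since $m\ge2B$, they fit in one block. Let $\Lambda$ be large.

**Three-way questions about features.** Choose any unit vectors $\mathbf b_<,\mathbf b_=,\mathbf b_>\in\mathbb R^2$. On zone $k$, let $A(u)=\Lambda^{-k}\mathbf b_>$ if the zone is a gap, and $A(u)=-\Lambda^{-k}\mathbf b_<$ if it is a key of the pivot. Define

$$G=\sum_uA(u)\big(\mu(u)-\hat\mu(u)\big)+\Lambda^{-2B-2}\,\mathbf b_=.$$

Because $B$ is known, the constant terms can be shared equally among the records. So $G=\sum_j\xi(u_j)$ for a function $\xi=(\xi_1,\xi_2)$ that is constant on zones. It is realizable: in (1), take $h_1=1$ and a constant $z$, divide by $z$, and let $z\to\infty$.

If $\mu\ne\hat\mu$, the first zone where they differ dominates as $\Lambda\to\infty$. An extra key in a gap contributes a positive multiple of $\mathbf b_>$. A missing pivot key contributes a positive multiple of $\mathbf b_<$. The direction of $G$ therefore tends to $\mathbf b_<$, $\mathbf b_=$ or $\mathbf b_>$, according to how $\mu$ compares with $\hat\mu$.

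**Comparisons between tables.** Now let $A(u)=\Lambda^{-k}$ on zone $k$, and set $K=\sum_uA(u)\hat\mu(u)+\Lambda^{-2B-2}$. By the same domination argument, the scalar

$$G=\sum_uA(u)\mu(u)-K$$

is positive if $\mu>\hat\mu$ and negative otherwise. It has the form (1) with

$$h_1=1,\qquad\xi_1=-qA,\qquad z=\frac1q\Big(\frac{K}{BA}-1\Big).$$

**Scores.** Each question assigns a unit vector $\mathbf b_t(\mu)$ to every hypothesis. For a comparison, this is a sign. Define the score

$$S(\mu)=\sum_t\langle\mathbf o_t,\mathbf b_t(\mu)\rangle.$$

None of the statistics above vanishes. By (2) and (3), for any prescribed $\varepsilon'>0$ the server can make the final score of the true hypothesis at least $(\gamma-\varepsilon')T$. It remains to choose questions that keep the $k$-th largest score $S_{(k)}$ small.

**Parts (a) and (b).** For $2\le k\le Q$ and $\beta>0$, let

$$\Phi=\ln\sum_{|X|=k}\exp\Big(\beta\sum_{\mu\in X}S(\mu)\Big),$$

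where $X$ ranges over sets of hypotheses and $S$ is the current score. The summands define a probability distribution on such sets. Let $\pi(\mu)$ be the probability that $X$ contains $\mu$. Then $0\le\pi\le1$ and $\sum_\mu\pi(\mu)=k$.

Suppose that every question satisfies $\|\sum_\mu\pi(\mu)\mathbf b_t(\mu)\|\le\rho$. By Hoeffding's lemma, each round increases $\Phi$ by at most $\beta\rho+\beta^2k^2/2$. Initially $\Phi\le k\ln Q$, and always $\Phi\ge k\beta S_{(k)}$. With $\beta=\sqrt{2\ln Q/(kT)}$, we get

$$S_{(k)}\le\frac{\rho T}{k}+\sqrt{2kT\ln Q}.\tag{4}$$

For (a), take $k=2$ and let the pivot be a weighted median of $\pi$. The masses below, at and above the pivot are each at most $1$ and sum to $2$. They are thus the side lengths of a possibly degenerate triangle. Choose $\mathbf b_<,\mathbf b_=,\mathbf b_>$ along its oriented sides, so that $\rho=0$. For $T>16\ln Q/\gamma^2$, (4) gives $S_{(2)}<\gamma T/2$. With $\varepsilon'=\gamma/4$, the true hypothesis is the unique maximizer of the score.

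For (b), take $k=\lceil2/\gamma\rceil$ and use comparisons. As the pivot increases, $\sum_\mu\pi(\mu)b_t(\mu)$ falls from at least $k-2\ge0$ to $-k$, in steps of at most $2$. Some pivot therefore gives $\rho=1$. For $T>32k\ln Q/\gamma^2$, (4) gives $S_{(k)}<3\gamma T/4$. With $\varepsilon'=\gamma/4$, the true table is among the $k-1<2/\gamma$ best.

In both parts, if $Q<k$ the server simply outputs all hypotheses.

**Part (c).** Let $w(\mu)=e^{\beta S(\mu)}$ and $W=\sum_\mu w(\mu)$. Define

$$\chi(p)=\begin{cases}4/27,&p\le1/3,\\ p(1-p)^2,&p\ge1/3,\end{cases}\qquad\Phi_\mu=\ln\big(W^3\chi(w(\mu)/W)\big),\qquad\Phi=\min_\mu\Phi_\mu.$$

The function $\chi$ is continuously differentiable and nonincreasing. So the minimum is attained at a heaviest hypothesis $\mu^*$.

Given a comparison $b(\cdot)\in\{\pm1\}$, consider the path of weights $w(\mu)e^{xb(\mu)}$ for real $x$. We choose the comparison so that the derivative of $\Phi_{\mu^*}$ at $x=0$ has absolute value at most $1$.

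- If $w(\mu^*)\le W/3$, the derivative is three times the weighted mean of $b$. As the pivot increases, this mean falls from at least $1/3$ to $-1$, in steps of at most $2/3$. Choose a pivot for which it lies in $[-1/3,1/3]$.
- Otherwise $\Phi_{\mu^*}=\ln w(\mu^*)+2\ln(W-w(\mu^*))$. Let $W_1\le W_2$ be the total weights on the two sides of $\mu^*$. Cut between $\mu^*$ and the heavier side. The derivative has absolute value $\big|1-2\frac{W_2-W_1}{W_2+W_1}\big|\le1$.

Along the path, $\Phi_{\mu^*}$ is continuously differentiable. It switches between its two formulas at most once, because the relative weight of $\mu^*$ is monotone in $x$. On each piece, its second derivative is two or three times the variance of a sign, and hence at most $3$.

A round moves along the path to $x=\beta o_t$, where $|o_t|\le1$. It therefore increases $\Phi_{\mu^*}$, and hence $\Phi$, by at most $\beta+3\beta^2/2$.

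Initially $\Phi\le3\ln Q$. In both cases above, $e^\Phi$ is at least the cube of the second largest weight, so $\Phi\ge3\beta S_{(2)}$. With $\beta=\sqrt{2\ln Q/T}$, this gives

$$S_{(2)}\le T/3+\sqrt{2T\ln Q}.$$

Take $\varepsilon'=(\gamma-1/3)/2$ and $T>8\ln Q/(\gamma-1/3)^2$. The true table is then the unique maximizer of the score. ∎

### B.3 Proof of Theorem 5.2(d)

Fix any inputs and three distinct, equally spaced target values. Let $\mathcal D^-$, $\mathcal D^0$ and $\mathcal D^+$ assign the low, middle and high value to every input. No two of these tables share a record.

At every model, their gradients satisfy $\mathbf g^-+\mathbf g^+=2\mathbf g^0$. The alignments of the reply $\mathbf g^0$ with $\mathbf g^-$ and with $\mathbf g^+$ have a nonnegative sum. If one of the three gradients vanishes, this follows from our conventions. Otherwise it follows from

$$\Big\langle\mathbf g^-+\mathbf g^+,\ \frac{\mathbf g^-}{\|\mathbf g^-\|}+\frac{\mathbf g^+}{\|\mathbf g^+\|}\Big\rangle=\big(\|\mathbf g^-\|+\|\mathbf g^+\|\big)\big(1+\cos(\mathbf g^-,\mathbf g^+)\big)\ge0.$$

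The client returns $\mathbf g^0$ for the first $2T/3$ rounds. It then picks $\sigma\in\{-,+\}$ such that its total alignment so far with $\mathcal D^\sigma$ is nonnegative. It returns $\mathbf g^\sigma$ for the last $T/3$ rounds.

Its total alignment is at least $2T/3-T/3=T/3$ for $\mathcal D^0$, and at least $0+T/3$ for $\mathcal D^\sigma$. Thus (2) holds for both tables.

This strategy does not depend on which of the three tables is true, so neither does the joint law of $\sigma$ and the output. The output cannot belong to both $\mathcal D^0$ and $\mathcal D^\sigma$. Hence at least one of the following events always occurs:

- the output is not in $\mathcal D^0$;
- $\sigma=+$ and the output is not in $\mathcal D^+$;
- $\sigma=-$ and the output is not in $\mathcal D^-$.

One of them has probability at least $1/3$. The corresponding table proves the claim. ∎
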